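# On the Distortion of Optimal Feed-Forward Codes when the Feed-Forward Arrives Late

Claude

*Autonomous unpublished manuscript*

**Abstract.** In source coding with feed-forward, the index is chosen before any sample reaches the decoder, so a code is designed for a delay that may turn out to be wrong. We determine what then happens to an optimal code, for stationary Gaussian sources, mean-squared error and infinite block length. At positive rates and above an explicit critical distortion, all codes optimal for delay $k$ have the same distortion at every other delay, and their index is worthless without feed-forward. Our main result concerns a smooth positive spectrum $S$ that crosses the reverse water-filling level $\theta$ transversally. As $k\to\infty$, the distortion at delay $\tau k$, for non-integer $\tau$, tends to the staircase
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big[S-(S-\theta)_+(\theta/S)^{\lfloor\tau\rfloor}\Big]d\omega .$$
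Being 1% late therefore costs as much, in the limit, as being 99% late. Under the same assumptions, the staircase is forced on every code whose rate is within $e^{-\epsilon k}$ of the optimum, while an excess rate $o(k^{-3})$ is enough to remove it.

## I. Introduction

A decoder with feed-forward of delay $k$ reconstructs the $n$th sample from an index and from the source up to time $n-k$. The model comes from competitive prediction [2], and was developed as a communication problem in [3]–[5]. Its rate-distortion function is a multi-letter directed information [3], which can be approximated numerically [6]. Venkataramanan and Pradhan [1] evaluate it in two examples with delay one. In one, an insider advises an investor who watches the price. In the other, a linear combination $aX_n+bX_{n-1}$ of a Gauss-Markov source is reconstructed. They allow any delay in their theorems, and note that an infinite delay corresponds to having no feed-forward.

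The insider gives his advice before any price is seen. This suggests a question about the codes themselves:

*If a code is optimal for delay $k$, what is its index worth when the feed-forward arrives later than planned?*

The closest work we know is by Simeone and Permuter [7], whose encoder is unsure whether the side information is delayed. They solve the lossy problem for hidden Markov sources when the delay is zero or one, and give achievable rates for longer delays. The effects found here do not occur at delay one.

We answer the question for Gaussian sources. Theorem 1 shows that, above a critical distortion and at positive rate, optimality at one delay fixes the distortion at all others. Theorem 2, the main result, finds this distortion for long delays and regular spectra: it is a staircase with steps at $k,2k,3k,\dots$. So although the optimal rate converges to the rate without feed-forward, the optimal codes do not come to resemble ordinary codes. Theorem 3 shows, for the same spectra, that giving up a vanishing fraction of the rate saved by feed-forward removes the staircase.

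The optimal codes are described by all-pass filters. Related structures occur in the Schalkwijk-Kailath type schemes of [4] and [8]. Theorem 1 has a channel counterpart in the result of Fay and Sabag [9] that, for rational non-white noise, optimal feedback inputs have no feedback-independent component. Delayed feedback is treated by convex programming in [10]. Our tools include the classical duality for extremal problems in $H^\infty$ [11], and the idea of Erdős and Turán [13] that a polynomial with a large geometric mean has evenly spread zeros.

## II. Source Coding with Late Feed-Forward

### A. Problem Formulation

Let $X$ be a zero-mean, stationary, purely nondeterministic Gaussian source, and let $W$ be its innovations, scaled to unit variance. The decoder reconstructs
$$Y_n=\sum_{j\ge0}h_jW_{n-j},$$
where the $h_j$ are real and square-summable and $h_0\ne0$. This includes $Y=X$, and the combination in [1] when $a\neq0$. Put
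$$H(z)=\sum_j h_jz^j,\qquad S(\omega)=|H(e^{i\omega})|^2,\qquad \sigma^2=\int S .$$
An integral written without a differential is a mean over the unit circle. Logarithms are natural, and $t_\pm=\max(\pm t,0)$.

**Definition 1.** A *code of rate $R$* is a sequence of encoders $X^N\mapsto M\in\{1,\dots,M_N\}$ with $\limsup_N N^{-1}\log M_N\le R$. Its distortion at delay $j\in\{1,2,\dots,\infty\}$ is $\delta_j=\limsup_N\delta_j^{(N)}$, where
$$\delta_j^{(N)}=\frac1N\sum_{n=1}^N E\,\mathrm{Var}(Y_n\mid M,X^{n-j}).$$
Here $X^i=(X_1,\dots,X_i)$, which is empty for $i\le0$.

Only the encoder is fixed, and each delay gets its own best decoder. As in [6], [7], we use expected distortion.

**Definition 2.** $R_k(D)$ is the infimum of the rates of codes with $\delta_k\le D$. A code of rate $R_k(D)$ with $\delta_k\le D$ is *optimal for delay $k$*.

### B. Evaluating the Distortion of an Optimal Code

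We first attach a filter to each code. Let $\mathcal S$ be the set of analytic functions $L(z)=\sum l_mz^m$ on the unit disc with real coefficients and $|L|\le1$. Write
$$HL=\sum_m c_m(L)z^m,\qquad \Delta_j(L)=\sum_{m<j}c_m(L)^2 .$$
Let $T_k(L)$ be the $k\times k$ lower triangular Toeplitz matrix with first column $l_0,\dots,l_{k-1}$.

**Proposition 1.**

(a) For every $L\in\mathcal S$ with $L(0)>0$, some code of rate $-\log L(0)$ has $\delta_j\le\Delta_j(L)$ for all $j$.

(b) Given a code of rate $R$, every sequence of block lengths has a subsequence with the following property. For some $L\in\mathcal S$ with $L(0)\ge e^{-R}$, and for every $j$, all limit points of $\delta_j^{(N)}$ lie in
$$\Big[\Delta_j(L),\ \Delta_j(L)+\int S(1-|L|^2)\Big]. \tag{1}$$

*Proof.* The normalized innovations of $X_1,X_2,\dots$ computed from the finite past are i.i.d., and they differ from $W_n$ by $o(1)$ in mean square. We may therefore take the source to be $W^N$, with $Y_n=\sum_{j<n}h_jW_{n-j}$.

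(a) Split $W^N$ into blocks of length $\ell$ and let $T=T_\ell(L)$. This is a contraction with determinant $l_0^\ell$. Rotate each block to an eigenbasis of $TT^{\mathsf T}$. Encode each coordinate separately, across the blocks, with an ordinary Gaussian source code whose distortion is the corresponding eigenvalue. By Shannon's theorem the rate can be arbitrarily close to $-\log l_0$.

Let $V=E[W\mid M]$. The errors in different rotated coordinates are independent and centered. Hence the second-moment matrix of $Z=T^{-1}(W-V)$, averaged over the blocks, is at most $I$.

Suppose $H$ is a polynomial of degree $d$. At position $t>d$ of a block, $Y$ is a function of $V$ plus $\sum_{m<t}c_mZ_{t-m}$. A decoder with delay $j$ knows $Z_1,\dots,Z_{t-j}$, so $\delta_j\le\Delta_j(L)+d\sigma^2/\ell$. Truncating a general $H$ changes $\sqrt{\delta_j}$ and $\sqrt{\Delta_j}$ by at most the norm of the omitted tail. These bounds are uniform in $j$, so a diagonal choice of parameters proves (a).

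(b) Let $\mathcal F_i=\sigma(M,W^i)$, and write $W_i-E[W_i\mid\mathcal F_{i-1}]=s_iZ_i$ with $s_i\geq0$ and $EZ_i^2=1$. The Gaussian entropy bound gives
$$\log M_N\ge I(M;W^N)\ge-\sum_i\log s_i .$$
Both $(W_i)$ and $(Z_i)$ are orthonormal. So the matrix $A_{ni}=E[W_nZ_i]$ is a contraction. It is lower triangular, with diagonal $(s_i)$. Consequently
$$L^{(N)}(z)=\frac1N\sum_{n\ge i}A_{ni}z^{n-i}$$
belongs to $\mathcal S$. Pass to a subsequence on which it converges coefficientwise to $L$. The arithmetic-geometric mean inequality gives $L(0)\ge e^{-R}$. For fixed $m$,
$$\frac1N\sum_{n>m}E[Y_nZ_{n-m}]=\frac1N\sum_{n>m}\sum_{t\le m}h_tA_{n-t,n-m}\to c_m(L).$$

Any estimate of $Y_n$ made at delay $j$ is orthogonal to $Z_{n-m}$ for $m<j$. The inequalities of Bessel and Jensen now give the lower end of (1). The estimate $\sum_{j\le m<d}c_m(L)Z_{n-m}$ is available at delay $j$, and its average error tends to $\sigma^2-\sum_{j\le m<d}c_m(L)^2$. Letting $d\to\infty$ gives the upper end. ∎

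In particular,
$$R_k(D)=\min\{-\log L(0):L\in\mathcal S,\ L(0)>0,\ \Delta_k(L)\le D\}, \tag{2}$$
which is a convex function of $D$.

Let $D_c(k)$ be the least eigenvalue of $T_k(H)T_k(H)^{\mathsf T}$. Let $D_{\max}(k)=\sum_{j<k}h_j^2$, the distortion at rate zero.

**Theorem 1.** If $D_c(k)\le D<D_{\max}(k)$, then (2) has a unique minimizer $L_k$, a Blaschke product of degree less than $k$. Every code optimal for delay $k$ satisfies
$$\delta_j=\Delta_j(L_k)\quad\text{for all }j,\qquad\text{and so}\qquad \delta_\infty=\sigma^2 .$$
If $0<D<D_c(k)$, some optimal code has $\delta_\infty\le\sigma^2D/D_c(k)$.

*Proof.* We use the Carathéodory-Fejér theorem [11], [12]. Among analytic functions with given $l_0,\dots,l_{k-1}$, the least supremum norm is $\|T_k(L)\|$. It is attained by only one function, a multiple of a Blaschke product of degree less than $k$.

Let $D<D_{\max}(k)$. Every minimizer has $\Delta_k=D$, since otherwise mixing it with the constant $1$ would increase $L(0)$. As $\Delta_k$ is strictly convex in $l_0,\dots,l_{k-1}$, these coefficients are unique.

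If the constraint $\|T_k(L)\|\le1$ is dropped, the unique maximizer of $l_0$ is given by $T_k(L)=\pm\sqrt D\,T_k(H)^{-1}$. This matrix has norm $\sqrt{D/D_c(k)}$. For $D<D_c(k)$ it is feasible, and its extension of least norm proves the last claim.

For $D\ge D_c(k)$ the minimizer must have $\|T_k(L)\|=1$. Otherwise it would be a local, hence global, solution of the relaxed problem. So it is a unique Blaschke product. The function in Proposition 1(b) must equal $L_k$, and the interval (1) is then a point. ∎

For $k=1$ we have $D_c=D_{\max}$, so the first case is empty.

### C. Long Delays

**Assumption A.** The $h_j$ decay faster than every power of $j$, the spectrum $S$ is positive, and $\min S<D<\sigma^2$. The water level $\theta$, defined by $\int\min(S,\theta)=D$, satisfies $S'(\omega)\ne0$ wherever $S(\omega)=\theta$.

We call the finitely many solutions $\omega_i\in(-\pi,\pi)$ of $S=\theta$ the *edges*. For an ARMA spectrum without zeros on the circle, the last condition excludes only finitely many $D$. The filter $H$ need not have minimum phase.

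**Theorem 2.** Let Assumption A hold and fix $\epsilon>0$. For each $k$, take any code with $\delta_k\le D$ and rate at most $R_k(D)+e^{-\epsilon k}$. As $k\to\infty$, these codes satisfy $\delta_\infty\to\sigma^2$ and, for every non-integer $\tau>0$,
$$\delta_{\lfloor\tau k\rfloor}\ \longrightarrow\ \sigma^2-\int(S-\theta)_+\Big(\frac\theta S\Big)^{\lfloor\tau\rfloor}. \tag{3}$$

For $\tau<1$ the limit is $D$. For $1<\tau<2$ it already exceeds $\sigma^2-D$, since $(S-\theta)_+\theta/S<\min(S,\theta)$.

To see what is gained in return, define
$$\kappa=\inf_r\mathcal I(r),\qquad \mathcal I(r)=\int_{\mathbb R}\Big[\tfrac12(r(x)-x_-)^2+x_+r(x)\Big]dx .$$
The infimum is over $r\ge0$ such that $r-x_-$ is bounded and the Fourier transform of $r$ is supported in $[-1,1]$. Convolving $x_-$ with an even, band-limited Schwartz probability density shows that $\kappa<\infty$. The transform of $r-x_-$ equals $\xi^{-2}$ for $|\xi|>1$, so $\kappa\ge1/(6\pi)$. Put
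$$\alpha_i=\frac{|S'(\omega_i)|}\theta,\qquad K=\frac{\kappa}{4\pi}\sum_i\alpha_i^2>0 .$$

**Theorem 3.** Let Assumption A hold.

(a) $R_\infty(D)-R_k(D)=(K+o(1))k^{-3}$.

(b) There are codes with $\delta_k\le D$ and rate $R_k(D)+o(k^{-3})$ for which $\delta_\infty\le D+o(1)$.

Thus some slack is necessary in order to tolerate late feed-forward, and a vanishing fraction of the feed-forward gain is sufficient. We do not locate the transition between $e^{-\epsilon k}$ and $o(k^{-3})$, and we make no claim about (3) at integer $\tau$.

## III. Examples

Take the Gauss-Markov source $X_n=\rho X_{n-1}+W_n$ and $Y_n=aX_n+bX_{n-1}$, as in [1]. Then $H=(a+bz)/(1-\rho z)$.

### A. Delay Two

The condition $\|T_2(L)\|\le1$ reads $|l_1|\le1-l_0^2$. With $\beta=|\rho+b/a|$, the least distortion at rate $R$ is therefore
$$a^2e^{-2R}\big[1+(\beta-2\sinh R)_+^2\big].$$
By Theorem 1, when $0<2\sinh R\le\beta$, every code attaining this value is worthless without feed-forward.

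### B. The Staircase

Suppose $|a|\ne|b|$ and $S$ is not constant. Then $S'\neq0$ on $(0,\pi)$, so Assumption A holds for all $D\in(\min S,\sigma^2)$.

For $a=1$, $b=0$ and $\rho>0$, with edges $\pm\omega_0$, the limit (3) for $1<\tau<2$ is
$$\frac1{1-\rho^2}-\frac{2\rho\theta^2}\pi(\sin\omega_0-\omega_0\cos\omega_0).$$
For $\rho=0.9$ and $\omega_0=\pi/2$, the limits are as follows.

| Actual delay / design delay | $0<\tau<1$ | $1<\tau<2$ | $2<\tau<3$ | No feed-forward |
|---|---|---|---|---|
| Distortion | 0.45 | 5.09 | 5.22 | 5.26 |

## IV. Proofs for Long Delays

Assumption A holds throughout. The plan is to bound the group delay of $L_k$, locally in frequency, by $k+o(k)$. An all-pass filter that imitates the water-filling filter for $k$ steps needs at least this much group delay, and equality will force (3).

### A. The Optimal Filter

Let $F$ be the outer function with $F(0)>0$ and $|F|^2=\min(1,\theta/S)$. We have $2\log L(0)\le\int\log|L|^2$, with equality only for outer $L$. Pointwise minimization of $-\log|L|^2+S|L|^2/\theta$ then shows that $F$ is the unique minimizer of (2) for $k=\infty$. This is reverse water-filling, and $R_\infty'(D)=-1/(2\theta)$.

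For every real polynomial $v$ of degree less than $k$, $D_c(k)\le\|Hv\|_2^2/\|v\|_2^2$. Hence $\limsup D_c(k)\le\min S$, and the first case of Theorem 1 applies for large $k$. Define
$$\Phi_{k,\lambda}(L)=-2\log L(0)+\lambda\Delta_k(L),\qquad J_k(\lambda)=\min_{L\in\mathcal S,\,L(0)>0}\Phi_{k,\lambda}(L).$$
Let $-\lambda_k/2$ be a subgradient of $R_k$ at $D$, so that $L_k$ minimizes $\Phi_{k,\lambda_k}$. Put
$$G_k=\sum_{m<k}c_m(L_k)z^m,\qquad q_k=1-\lambda_k|G_k|^2 .$$

**Lemma 1.** $L_k\to F$ weakly in $L^2$, $G_k\to HF$ in $L^2$, and $\lambda_k\to1/\theta$.

*Proof.* We have $L_k(0)\ge F(0)$. A weak limit point thus has $L(0)\ge F(0)$ and $\Delta_j(L)\le D$ for every $j$, so it is $F$. Then $G_k\to HF$ weakly, and both have squared norm $D$, so the convergence is strong. The same compactness argument gives $R_k\to R_\infty$ pointwise near $D$. By convexity, the subgradients converge to $R_\infty'(D)$. ∎

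**Lemma 2.** We have $0\le q_k\le1$, and for $L\in\mathcal S$ with $L(0)>0$,
$$\Phi_{k,\lambda_k}(L)-J_k(\lambda_k)\ge\int q_k|L-L_k|^2 . \tag{4}$$
If $q_k\not\equiv0$, write $q_k=|p|^2$ with $p(z)=p(0)\prod_{i=1}^{k-1}(1-\bar\zeta_iz)$ real and $|\zeta_i|\le1$ (Fejér-Riesz). Then the zeros of $L_k$ are among the $\zeta_i$, counting multiplicity.

*Proof.* The derivative of $\Phi_{k,\lambda_k}$ at $L_k$ is $-2\Lambda$, where
$$\Lambda(v)=\frac{v(0)}{L_k(0)}-\lambda_k\int Hv\,\overline{G_k}.$$
So $L_k$ maximizes $\Lambda$ over $\mathcal S$. Averaging $v(z)$ with $\overline{v(\bar z)}$ shows that the norm of $\Lambda$ on the complex disc algebra is $\Lambda(L_k)$. By Hahn-Banach, $\Lambda$ is represented by a measure $\nu$ on the circle with total variation $\Lambda(L_k)$. Hence $L_k\,d\nu$ is a positive measure.

For $m\ge0$, the $m$th moment of this measure is
$$\Lambda(z^mL_k)=\mathbf 1_{m=0}-\lambda_k\int z^m|G_k|^2,$$
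because $z^m(HL_k-G_k)$ is orthogonal to $G_k$. Its density is therefore $q_k$. This shows $q_k\ge0$ and $\Lambda(v)=\int v\,\overline{L_k}\,q_k$. By convexity, the left side of (4) is at least $2\int q_k(1-\mathrm{Re}\,L\overline{L_k})$, which is at least the right side.

Finally, $\Lambda(z^m)=0$ for $m\ge k$, so $z^{k-1}q_kL_k$ is a polynomial. Every pole of $L_k$ is thus cancelled by a zero of $p$. ∎

### B. The Rate Saved by Feed-Forward

**Lemma 3.** As $k\to\infty$ and $\lambda\to1/\theta$ in any manner,
$$k^3\big(J_\infty(\lambda)-J_k(\lambda)\big)\to2K .$$

*Proof.* Until Step 5, assume that $H$ has no zeros in the disc and, changing its sign if necessary, that $H(0)>0$. Put
$$s=\lambda S,\qquad f=\log s,\qquad g_\infty=\min(s,1),$$
so that $J_\infty=\int(g_\infty+f_+)$. Let $\mathcal G_k$ be the set of even trigonometric polynomials of degree less than $k$ with values in $[0,1]$. Define the following functions of $g$:
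$$\begin{aligned}
E_0&=\tfrac12(g-g_\infty)^2+(1-g)f_+,\\
E_1&=g\log(g/g_\infty)-g+g_\infty+(1-g)f_+\ =\ g_\infty+f_+-g\big(1+\log(s/g)\big),\\
E_2&=E_1+(1-g)\big(2\sqrt{s/g}-2-\log(s/g)\big).
\end{aligned}$$
Taylor's theorem, together with $\log(s/g)=f_++\log(g_\infty/g)$, gives
$$E_0\le E_1\le E_2\le\big(1+C(|f|+1-g)\big)E_0 . \tag{5}$$
The last inequality holds when $g\ge\frac12\min g_\infty$. All constants are uniform for $\lambda$ near $1/\theta$.

*Step 1: $J_\infty-J_k\le\int E_2(g)$ for every strictly positive $g\in\mathcal G_k$.* Write $g=|G|^2$, where $G$ is a real outer polynomial of degree less than $k$ with $G(0)>0$. For $L\in\mathcal S$ with $L(0)>0$, put $v=\sqrt\lambda HL/G$. Then
$$-2\log L(0)=\int\log\frac sg-2\log v(0)\ \ge\ \int\Big(\log\frac sg+2-2\,\mathrm{Re}\,v\Big),$$
$$\lambda\Delta_k(L)\ \ge\ 2\,\mathrm{Re}\int\sqrt\lambda HL\overline G-\int|G|^2=\int(2g\,\mathrm{Re}\,v-g).$$
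Add these and use $|v|\le\sqrt{s/g}$.

*Step 2: a good choice of $g$.* The solutions of $s=1$ depend smoothly on $\lambda$, and we again call them $\omega_i$. Near $\omega_i$ use the coordinate $y=\pm(\omega-\omega_i)$ in which $s$ increases. A smooth partition of unity, symmetric under $\omega\mapsto-\omega$, gives
$$1-g_\infty=w_0+\sum_{i\geq1} w_i\,y_- .$$
Here all the $w_i$ are smooth and nonnegative, and $w_0f_+=0$. For $i\ge1$ they are supported on disjoint small arcs around the edges, and $w_i(\omega_i)\to\alpha_i$.

Fix an admissible $r$ with $\mathcal I(r)<\infty$, and fix $\eta\in(0,1)$. With $n=(1-\eta)k$, set
$$\tilde q=w_0+\sum_{i\geq1}w_i\,\frac{r(ny)}n\ \ge0 .$$
The function $r(n\,\cdot)/n$ has linear growth and spectrum in $[-n,n]$, and the transforms of the $w_i$ decay rapidly. So the Fourier coefficients of $\tilde q$ of order $|j|\ge k$ decay faster than every power of $j$, uniformly in $k$.

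Let $1-g$ be the Fourier partial sum of $\tilde q$ of degree $k-1$, plus $k^{-10}$. For large $k$, we have $g\in\mathcal G_k$ and $\|g-g_\infty\|_\infty=O(1/k)$. Up to $O(k^{-10})$, the function $E_0(g)$ vanishes off the arcs, and on the $i$th arc it equals
$$\frac{w_i^2}{2n^2}\big(r(x)-x_-\big)^2+\frac{w_if_+}{n}\,r(x),\qquad x=ny .$$
Moreover $nf_+\le Cx_+$ and $nf_+\to\alpha_ix_+$. By (5) and dominated convergence,
$$n^3\int E_2(g)\to\frac{\mathcal I(r)}{2\pi}\sum_i\alpha_i^2 .$$
Optimizing over $r$ and $\eta$ gives $\limsup k^3(J_\infty-J_k)\le2K$.

*Step 3: a good filter.* Now let $g$ minimize $\int E_1$ over $\mathcal G_k$. By Step 2 and (5),
$$\|g-g_\infty\|_2=O(k^{-3/2}). \tag{6}$$
The Fourier coefficients of $g_\infty$ are $O(j^{-2})$. Applying Cauchy-Schwarz to the orders below $k$, we get
$$\|g-g_\infty\|_\infty\le\sqrt{2k}\,\|g-g_\infty\|_2+O(1/k)=O(1/k). \tag{7}$$
In particular $g>0$ for large $k$. Put $u=-\log g$.

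We may perturb $g$ in the directions $\pm(1-g)$. We may also perturb it in the direction $-\varphi$, for any nonnegative even trigonometric polynomial $\varphi$ of degree less than $k$. Minimality gives
$$\int(1-g)(f+u)=0,\qquad\int\varphi\,(f+u)\ge0 .$$
Thus the $k\times k$ Toeplitz matrix of $f+u$ is positive semidefinite. By the Carathéodory-Toeplitz theorem [12], some even positive measure $\mu$ has the same Fourier coefficients of order less than $k$ as $f+u$.

For a real even measure $\nu$, write
$$\mathcal E(\nu)(z)=\exp\Big(-\frac12\int\frac{e^{i\omega}+z}{e^{i\omega}-z}\,d\nu\Big),$$
identifying functions with measures through $d\omega/2\pi$. Take $L=\mathcal E(\mu)\in\mathcal S$. Then $\sqrt\lambda HL=\mathcal E(\mu-f)$, which agrees with $\mathcal E(u)$ modulo $z^k$. Since $|\mathcal E(u)|^2=e^{-u}$,
$$J_k\le\int(f+u+e^{-u})=\int g\big(1+\log(s/g)\big)=J_\infty-\int E_1(g). \tag{8}$$

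*Step 4: $\liminf k^3\int E_1(g)\ge2K$.* At the $i$th edge, rescale by setting
$$r_k(x)=\frac k{\alpha_i}(1-g)(\omega_i\pm x/k),\qquad x\in\mathbb R .$$
This function is nonnegative and has spectrum in $[-1,1]$. By (7), it differs by a uniformly bounded function from the same rescaling of $1-g_\infty$. That rescaling is at most $C|x|$ and tends locally uniformly to $x_-$.

Along a subsequence, the bounded differences converge weak-$*$. So $r_k$ converges, as a tempered distribution and weakly in $L^2_{\rm loc}$, to an admissible $r$. Apply weak lower semicontinuity on $|x|\le A$ and let $A\to\infty$. The $i$th edge then contributes at least $\alpha_i^2\mathcal I(r)/2\pi\ge\alpha_i^2\kappa/2\pi$ to $\liminf k^3\int E_0(g)$. With (5) and (8), this proves the lemma for outer $H$.

*Step 5: general $H$.* Write $H=\Theta H^o$, where $\Theta=\sum\Theta_jz^j$ is a real finite Blaschke product and $H^o$ has no zeros in the disc. Mark quantities for $H^o$ with a superscript $o$. Then $\Delta_\infty=\Delta_\infty^o$ and $\Delta_k\le\Delta_k^o$. From $H^oL=\overline\Theta HL$ we also get
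$$\sqrt{\Delta^o_{k-m}(L)}\le\sqrt{\Delta_k(L)}+\sigma\sum_{j>m}|\Theta_j| .$$
With $m=\lfloor\sqrt k\rfloor$, this gives $J^o_{k-m}-o(k^{-3})\le J_k\le J_k^o$. ∎

### C. The Zeros of the Optimal Filter

**Lemma 4.** $\int|\log q_k|=o(k)$.

*Proof.* Otherwise $\int\log q_k\le-\gamma k$ along a subsequence, for some $\gamma>0$. The case $q_k\equiv0$ is included by taking $p=0$ below. Choose $t\in(0,1)$ such that $HF$ has no zero on the circle of radius $t$. For $|z|=1/t$, use the identity
$$\lambda_kG_k(z)G_k(1/z)=1-p(z)p(1/z).$$
By Lemma 1, $|G_k(1/z)|$ is bounded below. Since $|p|\le1$ on the unit circle, $|p(z)|\le t^{-k}$. Harnack's inequality for $-\log|p|$ gives
$$|p(1/z)|\le e^{-\gamma'k},\qquad \gamma'=\frac{\gamma(1-t)}{2(1+t)} .$$
Cauchy's estimate now yields
$$|c_m(L_k)|\le Ct^m\big(1+t^{-k}e^{-\gamma'k}\big),\qquad m<k .$$
Choose $\eta\in(0,1)$ with $\eta\log(1/t)<\gamma'$, and put $k'=\lceil(1-\eta)k\rceil$. Then $\varepsilon_k^2=\sum_{k'\le m<k}c_m(L_k)^2$ is exponentially small.

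The functions $\Phi_{k,\lambda_k}$ and $\Phi_{k',\lambda_k}$ differ by $\lambda_k\sum_{k'\le m<k}c_m(L)^2$. Use the convexity of the second and the first-order optimality of $L_k$ for the first. For every $L\in\mathcal S$ with $L(0)>0$, this gives
$$\Phi_{k',\lambda_k}(L)\ge J_k(\lambda_k)+\lambda_k\varepsilon_k^2-2\lambda_k\sum_{k'\le m<k}c_m(L_k)c_m(L).$$
Hence $J_k(\lambda_k)-J_{k'}(\lambda_k)\le2\lambda_k\sigma\varepsilon_k$. But by Lemma 3 this difference is asymptotic to $2K((1-\eta)^{-3}-1)k^{-3}$, a contradiction. ∎

**Lemma 5.** For every smooth $\varphi\ge0$ on the circle,
$$\int\varphi\,(\arg L_k)'\le k\int\varphi+o(k).$$

*Proof.* Extend $\varphi$ harmonically to the disc. The derivative $(\arg L_k)'$ is the sum of the Poisson kernels at the zeros of $L_k$. By Lemma 2, the left side is at most
$$\sum_{i=1}^{k-1}\varphi(\zeta_i)=(k-1)\int\varphi+2\,\mathrm{Re}\sum_{m\ge1}\hat\varphi(m)\sum_i\zeta_i^m .$$
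The $m$th Fourier coefficient of $\log q_k=2\log|p|$ is $-\frac1m\sum_i\bar\zeta_i^m$. So $|\sum_i\zeta_i^m|\le m\int|\log q_k|$, and Lemma 4 applies. ∎

### D. Proof of Theorem 2

Say that a bounded sequence $(v_k)$ in $L^2$ *lies at lag $t$* if, for every $\eta>0$, the sum of $|\hat v_k(j)|^2$ over $|j-tk|>\eta k$ tends to zero. Say that it *lies beyond lag one* if the sum over $j<(1-\eta)k$ tends to zero. We use three facts.

- Both properties pass to $L^2$ limits that are uniform in $k$.
- Lying beyond lag one is preserved on multiplying by a fixed smooth function, or by uniformly bounded analytic functions.
- If two uniformly bounded sequences lie at lags $t$ and $t'$, their product lies at lag $t+t'$. To see this, convolve each with a modulated de la Vallée Poussin kernel. This gives uniformly bounded $L^2$ approximations with frequencies within $2\eta k$ of $tk$ and $t'k$.

Let $B=\{S>\theta\}$. On $B$, the function $F$ is smooth and $|F|<1$. Define there
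$$U_k=\frac{L_k-F}{1-\overline FL_k},\qquad |U_k|=1 .$$
We show that $\mathbf 1_BU_k$ lies at lag one. Fix a nonzero, real, smooth $\chi$ with compact support in $B$.

*Step 1: $\chi U_k$ lies beyond lag one.* Write
$$L_k-F=H^{-1}(G_k-HF)+H^{-1}(HL_k-G_k).$$
The first term tends to zero, and $HL_k-G_k$ has only frequencies $\ge k$. So $L_k-F$ lies beyond lag one. So does each $L_k^m-F^m$, being a bounded analytic multiple of it.

Put $\gamma_0=-\chi F$ and $\gamma_m=\chi(1-|F|^2)\overline F^{\,m-1}$ for $m\geq1$. The $C^2$ norms of these functions decay geometrically, and
$$\chi U_k=\sum_{m\ge0}\gamma_mL_k^m=\sum_{m\ge1}\gamma_m(L_k^m-F^m). \tag{9}$$
The second expression proves the claim.

*Step 2: $\chi U_k$ lies at lag one.* Let $\pi_k(j)=|\widehat{\chi U_k}(j)|^2/\int\chi^2$. This is a probability distribution on the integers. Each $L_k^m$ is analytic with unit norm, so the first expression in (9) and Minkowski's inequality give
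$$\Big(\sum_{j<0}|j|\pi_k(j)\Big)^{1/2}\le C\sum_{m\geq0}\sum_{n<0}|n|^{1/2}|\hat\gamma_m(n)|=O(1).$$
Together with Step 1, this shows $\sum_j(k-j)_+\pi_k(j)=o(k)$.

Next, $\arg U_k=\arg L_k+2\arg(1-F\overline{L_k})$, and the last argument lies in $(-\pi/2,\pi/2)$. Integration by parts and Lemma 5 give
$$\sum_jj\,\pi_k(j)=\frac{\int\chi^2(\arg U_k)'}{\int\chi^2}\le k+o(k).$$
It follows that $\sum_j|j-k|\pi_k(j)=o(k)$, which proves the claim.

Letting $\chi$ increase to $\mathbf 1_B$, we find that $\mathbf 1_BU_k$ lies at lag one. Hence $\mathbf 1_BU_k^m$ lies at lag $m$.

*Step 3: the steps.* Off $B$ we have $|L_k|=|F|=1$, so weak convergence gives $L_k\to F$ in $L^2$ there. On $B$ we have $L_k=(U_k+F)/(1+\overline FU_k)$. Therefore, in $L^2$,
$$HL_k=HF+\sum_{m\ge1}H(1-|F|^2)(-\overline F)^{m-1}\mathbf 1_BU_k^m+o(1).$$
The remainder after $d$ terms is at most $2|H||F|^d\mathbf 1_B$ in modulus, so the series converges in $L^2$ uniformly in $k$. Its $m$th term lies at lag $m$ and has squared norm $\int S(1-|F|^2)^2|F|^{2m-2}$.

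For non-integer $\tau$, projection on the frequencies $0\le j<\lfloor\tau k\rfloor$ asymptotically keeps $HF$ and the terms with $m<\tau$, and removes the others. The terms kept are asymptotically orthogonal. Thus
$$\Delta_{\lfloor\tau k\rfloor}(L_k)\to\int S\Big[|F|^2+(1-|F|^2)\big(1-|F|^{2\lfloor\tau\rfloor}\big)\Big],$$
which is the right side of (3).

*Step 4: from filters to codes.* Let $L$ be any function that Proposition 1(b) attaches to the $k$th code. Then $\Phi_{k,\lambda_k}(L)\le J_k(\lambda_k)+2e^{-\epsilon k}$, so (4) gives
$$\int q_k|L-L_k|^2\le2e^{-\epsilon k}.$$
By Lemma 4, the set where $q_k<e^{-\epsilon k/2}$ has measure $o(1)$. Hence $\|L-L_k\|_2\to0$, uniformly over the choice of $L$. Since $S$ is bounded and $|L_k|=1$, both ends of (1) equal $\Delta_j(L_k)+o(1)$, uniformly in $j$. The theorem follows from Step 3 and $\Delta_\infty(L_k)=\sigma^2$. ∎

### E. Proof of Theorem 3

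(a) For every $\lambda$ we have $J_k(\lambda)\le2R_k(D)+\lambda D$, with equality at $\lambda_k$. The same holds for $k=\infty$, with equality at $1/\theta$. So
$$J_\infty(\lambda_k)-J_k(\lambda_k)\le2\big(R_\infty(D)-R_k(D)\big)\le J_\infty(1/\theta)-J_k(1/\theta).$$
Now apply Lemmas 1 and 3.

(b) We keep the construction of Lemma 3 near the edges and use water-filling elsewhere. Fix $\lambda=1/\theta$ and $\eta\in(0,1)$. Let $u$ and $\mu$ come from Step 3 of that lemma, for the outer factor $H^o$ and the delay $n=\lceil(1+\eta)k\rceil$. Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to one near the edges, and supported in $\{|f|\le\eta\}$. Put
$$\mu^*=\chi\mu+(1-\chi)f_+,\qquad u^*=\chi u+(1-\chi)f_-,\qquad L=\mathcal E(\mu^*).$$
Since $|L|^2\le e^{-(1-\chi)f_+}\le e^\eta|F|^2$, we have $\Delta_\infty(L)\le e^\eta D$.

The measure $\mu-f-u$ has bounded total variation and no frequencies of order less than $n$. So the Fourier coefficients of
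$$\mu^*-f-u^*=\chi(\mu-f-u)$$
of order less than $k$ are $O(k^{-10})$. Modulo $z^k$, the function $\sqrt\lambda H^oL$ therefore equals $\mathcal E(u^*)$ times an analytic function that is $1+O(k^{-9})$ uniformly. Writing $\psi(t)=f+t+e^{-t}$ and using $\Delta_k\le\Delta_k^o$, we obtain
$$\Phi_{k,\lambda}(L)\le\int\psi(u^*)+O(k^{-9}).$$

The function $\psi$ is convex, and $\psi'(f_-)=1-g_\infty$. Also $f_-=-f$ wherever $g_\infty<1$. Hence
$$\psi(u^*)\le\psi(u)-(1-\chi)\big(\psi(u)-\psi(f_-)\big)\le\psi(u)-\varphi\,(u+f),$$
where $\varphi=(1-\chi)(1-g_\infty)$ is smooth and nonnegative. Moreover,
$$\int\varphi\,(u+f)=\int\varphi\,d\mu+O(k^{-10})\ge-O(k^{-10}).$$
By (8) and Step 4 of Lemma 3,
$$\Phi_{k,\lambda}(L)\le J_\infty-(2K+o(1))n^{-3}\le J_k+(6K\eta+o(1))k^{-3}. \tag{10}$$

It remains to meet the constraint $\Delta_k\le D$ exactly. We have $\Phi_{k,\lambda}(L)=J_\infty+O(k^{-3})$ and $J_\infty=\int f_++\lambda D$, while
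$$-2\log L(0)=\int f_++\int\chi(u-f_-)+O(k^{-10}).$$
By (6), (7) and Cauchy-Schwarz,
$$|\Delta_k(L)-D|\le C\big(\|\chi\|_2+o(1)\big)k^{-3/2}.$$
Let $\eta\to0$ slowly with $k$. Then $\Delta_k(L)=D+o(k^{-3/2})$, and the excess over $J_k$ in (10) is $o(k^{-3})$.

Choose $\tilde D=D\pm k^{-3/2}$ on the opposite side of $D$ from $\Delta_k(L)$, and let $\tilde F$ be the water-filling filter for $\tilde D$. Choose $t=o(1)$ with $(1-t)\Delta_k(L)+t\tilde D=D$, and set $\tilde L=(1-t)L+t\tilde F$. By convexity, $\Delta_k(\tilde L)\le D$ and $\Delta_\infty(\tilde L)\le D+o(1)$.

Since $R_\infty'$ is Lipschitz near $D$, we have $2R_\infty(\tilde D)+\lambda\tilde D=J_\infty+O(k^{-3})=J_k+O(k^{-3})$. Therefore
$$\begin{aligned}
-2\log\tilde L(0)+\lambda D&\le(1-t)\Phi_{k,\lambda}(L)+t\big(2R_\infty(\tilde D)+\lambda\tilde D\big)\\
&\le J_k+o(k^{-3})\ \le\ 2R_k(D)+\lambda D+o(k^{-3}).
\end{aligned}$$
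Proposition 1(a), applied to $\tilde L$, gives the required codes. ∎
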